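# Sharp time–drug trade-off and optimal dose taper for antivirals in the target-cell-limited model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target-cell-limited model, every finite antiviral treatment ends with fewer uninfected cells than a critical value $U^*$. We determine how small the gap can be made, for impulsive doses with one-compartment pharmacokinetics and an optional cap on the viral load. We assume that some schedule, possibly endless, respects the cap and ends above $U^*$. With $N$ doses and a total amount $M$ between a fixed constant and $Nu_{\max}$, the smallest gap equals $\exp(-\frac N2\Lambda(M/N))$ up to constant factors independent of $N$ and $M$. Here $\Lambda$ is a strictly concave Floquet exponent. If only the amount is limited, the smallest gap is asymptotic to a constant times $e^{-\kappa M/2}$, with $\kappa$ explicit. There are schedules that attain this value asymptotically as their stopping time grows, and in all of them the $k$-th dose is asymptotic to $3/(\kappa k)$. Without a cap, we also estimate the gap of every fixed-dose treatment, and show that fixed doses are exponentially suboptimal both in time and in drug when the permanent maximal dose ends above $U^*$.

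**Keywords:** In-host acute infection model, Impulsive control, Final size, Floquet exponent, Dose tapering.

## 1. Introduction

Acute viral infections are often described by the target-cell-limited (UIV) model. Its healthy equilibria form a half-line, which is stable only up to a critical number $U^*$ of uninfected cells [1, 2]. A treatment that stops too early, or leaves too many cells uninfected, is therefore followed by further infection, and the final number $U_\infty$ of uninfected cells stays below $U^*$.

Perez et al. [1, Theorem 5.8] classified fixed-dose treatments as quasi optimal, soft, strong or short. They showed that a particular "Goldilocks" dose, given for long enough, yields $U_\infty\approx U^*$. That theorem is qualitative, concerns a single dose level, and treats the periodic drug effect as constant. It does not say how much time or drug a given accuracy requires, nor what variable doses can gain. The later work [3] proposes optimization-based fixed-dose and variable-dose therapies that also account for the viral peak and the drug intake, and illustrates them by simulation.

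More is known for the SIR epidemic model, where the control acts directly on transmission. There a single maximal lockdown is optimal under a deadline [4, 5], a duration limit [6] or a linear budget [7], and a prevalence cap is studied in [8]. These results do not cover the present problem, which has two infected compartments and a drug that arrives in pulses, saturates and washes out. Periodic therapy in chronic infection models is studied through Floquet multipliers in [9], and optimal antimicrobial dosing in [10].

This work treats the impulsive model of [1] without averaging. Let $\Lambda(u)$ be the decay exponent per dosing period of a small infection at $U=U^*$ under the repeated dose $u$. The results are the following.

1. Without a cap, one two-sided estimate gives the gap $U^*-U_\infty$ for every fixed dose and every duration (Theorem 4.3).
2. Suppose that some possibly endless schedule respects the viral-load cap and ends above $U^*$. Then the best gap over all schedules with $N$ doses and total amount $M$ has order $e^{-N\Lambda(M/N)/2}$, uniformly for $M_0\le M\le Nu_{\max}$. The prefactor converges when $M/N$ is fixed, and also when only $M$ is limited (Theorem 4.6).
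3. Under the same assumption, every asymptotically drug-optimal schedule tapers according to
$$u_k\sim \frac{3\,\delta_D\,EC_{50}}{k}\Big(\frac1\delta+\frac1c\Big)$$
(Theorem 4.9). The constant does not depend on the infection and production rates, the dosing period, the initial state or the cap.

To our knowledge these results are new. Three ingredients are borrowed. The Lyapunov function $J$ is that of [1]. The concavity of $\Lambda$ is an instance of Kingman's convexity theorem [11], in the periodic form of [12, 13], and we prove the quantitative version that we need. The exponential weights in Appendix 2 follow Combes and Thomas [14].

Section 2 recalls the model and Section 3 studies decay rates near the critical equilibrium. Section 4 contains the control results, Section 5 a numerical example, and Section 6 the conclusions. Two longer arguments are given in the appendices.

### 1.1. Notation

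Vector inequalities are componentwise, and $|\zeta|=\zeta_1+\zeta_2$ for $\zeta\in\mathbb R^2_{\ge0}$. The letter $C$ denotes positive constants that depend only on the parameters, the initial state and the cap. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$, and $f\sim g$ if $f/g\to1$. A sequence of schedules converges *dose by dose* if each coordinate converges. The trajectories then converge on bounded time intervals.

## 2. Review of the UIV model with PK and PD

The model of [1], with pharmacokinetics (PK) and pharmacodynamics (PD), is
$$
\begin{aligned}
&\dot U=-\beta(1-\eta)UV,\qquad \dot I=\beta(1-\eta)UV-\delta I,\qquad \dot V=pI-cV,\\
&\eta=\frac{D}{D+EC_{50}},\qquad \dot D=-\delta_DD\ \ (t\ne kT),\qquad D(kT)=D(kT^-)+u_k .
\end{aligned}\tag{2.1}
$$
All parameters are positive and $U^*=c\delta/(\beta p)$. Time $0$ is the first time at which a dose may be given. We fix $U(0),I(0),V(0)>0$ and $D(0^-)=0$.

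A *schedule* is a sequence $\mathbf u=(u_k)_{k\ge0}$ in $[0,u_{\max}]$. It has *length* $N$ if $u_k=0$ for $k\ge N$, and it is *finite* if it has some length. Zero doses are allowed, so delays and interruptions are included. Put
$$
E=EC_{50},\quad q=e^{-\delta_DT},\quad \rho=c+\delta,\quad \gamma=\frac{c\delta}{\rho},\quad \kappa=\frac{\gamma}{E\delta_D}.
$$
We use the variables $s=U/U^*$, $i=I/U^*$, $v=\delta V/(pU^*)$, $z=(i,v)$, $d=D/E$ and $a=1/(1+d)$. Then
$$
\dot s=-c\,as\,v,\qquad \dot z=A(as)z,\qquad A(b):=\begin{pmatrix}-\delta& cb\\ \delta&-c\end{pmatrix},\tag{2.2}
$$
and $d=\sum_ku_kg_k$, where $g_k(t)=E^{-1}e^{-\delta_D(t-kT)}\mathbf 1_{t\ge kT}$. In particular, $\gamma\int g_k=\kappa$ and $d\le d_{\max}:=u_{\max}/(E(1-q))$. Finally, let
$$
\varphi(s)=s-1-\ln s,\qquad J=\varphi(s)+|z|,\qquad \Delta(\mathbf u)=1-s_\infty .
$$
We call $\Delta$ the *gap*.

**Property 2.1.** For every schedule:

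1. $s$ decreases strictly, $s\asymp1$, $i\asymp v$, $|z|\le C$ and $z\to0$.
2. $\dot J=-c(1-a)v\le0$ and $J\to\varphi(s_\infty)$.
3. If $d\to0$, then $s_\infty\le1$.
4. If the schedule has length $N$, then $e^{-c\,d(NT^-)/\delta_D}J(NT)\le\varphi(s_\infty)\le J(NT)$. Hence $\Delta>0$ and $\Delta^2\asymp J(NT)$.

*Proof.* The derivatives of $s+|z|$ and $s+i$ are $-cv$ and $-\delta i$. So $|z|$ is bounded, has integral at most $C$, and has a limit, which must be $0$. Since $(\ln s)^{\boldsymbol\cdot}\ge-cv$, we have $s\ge C^{-1}$. With $b=as$, the ratio $\varrho=i/v$ solves
$$\dot\varrho=cb+(c-\delta)\varrho-\delta\varrho^2,\tag{2.3}$$
so it stays in a fixed compact subset of $(0,\infty)$. Item 2 is a direct computation. If $d\to0$ and $s_\infty>1$, then $|z|^{\boldsymbol\cdot}=c(as-1)v$ is eventually positive, contradicting $z\to0$. Item 4 follows from $\dot J\ge-c\,dJ$. ∎

## 3. Decay rates near the critical equilibrium

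We consider positive solutions of the cooperative system $\dot\zeta=A(b(t))\zeta$. In every application, $b$ and the initial ratio $\zeta_1/\zeta_2$ lie in fixed compact subsets of $(0,\infty)$. By (2.3), $\zeta_1\asymp\zeta_2$ at all later times. The lemmas allow any inherited drug level $d(0^-)\in[0,qd_{\max}]$, so they can be applied from any dosing time.

**Lemma 3.1 (Comparison).** Let $\zeta,\bar\zeta$ correspond to $b,\bar b$, with $\zeta(t_0)\le m\bar\zeta(t_0)$. Then, for $t\ge t_0$,
$$\zeta(t)\le m\exp\Big(C\int_{t_0}^t(b-\bar b)_+\Big)\bar\zeta(t).$$

*Proof.* For $C\ge c\sup\bar\zeta_2/\bar\zeta_1$, the right-hand side is a supersolution of $\dot\zeta=A(b)\zeta$. ∎

### 3.1. The decay exponent of a dose

A dose $u$ repeated forever has the $T$-periodic drug profile $d_u$ given on $[0,T)$ by $d_u(t)=ue^{-\delta_Dt}/(E(1-q))$. Let $a_u=1/(1+d_u)$. For $\sigma>0$, the transition matrix of $\dot\zeta=A(\sigma a_u)\zeta$ over $[0,T]$ has positive entries. Denote its Perron root by $e^{-\Lambda(u,\sigma)}$. This root and its normalized eigenvector are smooth in $(u,\sigma)$.

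For $\sigma=1$ we write $\Lambda(u)$, and we denote the eigenvector by $r(u)$, with $|r(u)|=1$. Let $\zeta_u$ be the solution starting at $r(u)$. Let $\psi_u$ be the positive solution of $\dot\psi=-A(a_u)^{\mathsf T}\psi$ with $\psi_u(t+T)=e^{\Lambda(u)}\psi_u(t)$ and $\psi_u\cdot\zeta_u\equiv1$. The function
$$f_u=c\,a_u\,\psi_{u,1}\,\zeta_{u,2}$$
is $T$-periodic and $f_u\asymp1$. For $u=0$ we have $\Lambda(0)=0$, $\zeta_0=(c,\delta)/\rho$, $\psi_0=(1,1)$ and $f_0=\gamma$. The tangent to $\Lambda$ at $u$ is denoted by
$$\omega_u(w)=\Lambda(u)+\Lambda'(u)(w-u).$$

**Lemma 3.2.** Let $u\in[0,u_{\max}]$, $\dot\zeta=A(b)\zeta$ and $\zeta(0)=r(u)$.

1. $\ln(\psi_u(t)\cdot\zeta(t))\ge\int_0^tf_u\ln(b/a_u)$. For $u=0$ this reads $\ln|\zeta(t)|\ge\gamma\int_0^t\ln b$.
2. There is $\alpha>0$, independent of $u$ and $N$, such that if $b=a$ comes from any schedule, then
$$\ln|\zeta(NT)|\ge-\sum_{k<N}\omega_u(u_k)+\alpha\sum_{k<N}(u_k-u)^2-C .$$
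3. $\Lambda$ is strictly increasing and strictly concave, and $\Lambda'(0)=\kappa$.

*Proof.* Put $m_j=\psi_{u,j}\zeta_{u,j}$, $\xi_j=\ln(\zeta_j/\zeta_{u,j})$ and $f^*=\delta\psi_{u,2}\zeta_{u,1}$. Then $m_1+m_2=1$ and $\dot m_1=f_u-f^*$. Using $e^x-1\ge x$,
$$
\begin{aligned}
m_1\dot\xi_1&=f_u\big(\tfrac b{a_u}e^{\xi_2-\xi_1}-1\big)\ge f_u\big(\ln\tfrac b{a_u}+\xi_2-\xi_1\big),\\
m_2\dot\xi_2&=f^*(e^{\xi_1-\xi_2}-1)\ge f^*(\xi_1-\xi_2).
\end{aligned}
$$
Hence $(m_1\xi_1+m_2\xi_2)^{\boldsymbol\cdot}\ge f_u\ln(b/a_u)$. By Jensen's inequality, $m_1\xi_1+m_2\xi_2\le\ln(\psi_u\cdot\zeta)$. This proves item 1.

Now let $b=a$ and $e=d-d_u=e(0^-)e^{-\delta_Dt}+\sum_k(u_k-u)g_k$. Taylor's formula gives
$$\ln(a/a_u)\ge-a_ue+\frac{e^2}{2(1+d_{\max})^2}.$$
Put $\theta(u)=\int_0^\infty f_ua_ug_0>0$. By periodicity, $\int_0^{NT}f_ua_ug_k=\theta(u)+O(q^{N-k})$ for $k<N$. Therefore
$$\int_0^{NT}f_ua_ue=\theta(u)\sum_{k<N}(u_k-u)+O(1).$$
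Moreover, $e(kT)-q\,e((k-1)T)=(u_k-u)/E$ for $k\ge1$, and $\int_{kT}^{(k+1)T}e^2\asymp e(kT)^2$. Thus
$$\int_0^{NT}e^2\ge C^{-1}\sum_{k<N}(u_k-u)^2-C.\tag{3.1}$$
Since $\psi_u(NT)=e^{N\Lambda(u)}\psi_u(0)$, item 1 gives item 2 with $\theta(u)$ in place of $\Lambda'(u)$.

Apply this to the periodic profile $d_w$ and let $N\to\infty$. We obtain
$$\Lambda(w)\le\Lambda(u)+\theta(u)(w-u)-\alpha(w-u)^2 .$$
So $\theta=\Lambda'$ in the interior of $[0,u_{\max}]$, and at the endpoints by continuity. Items 2 and 3 follow, since $\theta(0)=\gamma\int g_0=\kappa$. ∎

Slowly varying doses attain the exponent $\Lambda$.

**Lemma 3.3.** Let $a$ come from a schedule and let $\dot\zeta=A(b)\zeta$. For $t\in[nT,(n+1)T]$,
$$|\zeta(t)|\le|\zeta(0)|\exp\Big(-\sum_{k<n}\Lambda(u_k)+C\Big[1+\sum_{k\ge1}|u_k-u_{k-1}|+\int_0^t(b-a)_+\Big]\Big).$$

*Proof.* The numbers $e_k=d(kT)-d_{u_k}(0)$ satisfy $e_k=qe_{k-1}+q(d_{u_{k-1}}(0)-d_{u_k}(0))$. Hence $\sum|e_k|\le C(1+\sum|u_k-u_{k-1}|)$. On the $k$-th period, $(b-a_{u_k})_+\le(b-a)_++|e_k|$. Also, $r(u_{k-1})\le e^{C|u_k-u_{k-1}|}r(u_k)$. Apply Lemma 3.1 on each period, with $\bar b=a_{u_k}$. ∎

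### 3.2. The linearization bounds the nonlinear system

The infection decays faster once $s<1$. The next lemma shows that this never helps the Lyapunov function.

**Lemma 3.4.** Along any solution of (2.2), let $\zeta>0$ solve $\dot\zeta=A(a)\zeta$, with $|\zeta|\le J$ and $\zeta_1\le J-v$ at time $t_0$. Then $|\zeta(t)|\le J(t)$ for all $t\ge t_0$. The hypothesis holds, in particular, if $\zeta=Jz/|z|$ at $t_0$.

*Proof.* Put $X=J-|\zeta|$ and $Z=J-v-\zeta_1$, so that $Z-X=\zeta_2-v$. Using $i=J-v-\varphi(s)$, we find
$$\dot X=c(1-a)(Z-X),\qquad \dot Z=ca\,X-(\delta+ca)Z+\delta\varphi(s).$$
This system is cooperative with nonnegative forcing, so $X$ and $Z$ remain nonnegative. For the last claim, $\zeta=Jz/|z|$ gives $X=0$ and $\zeta_2\ge v$. ∎

## 4. Control

The objectives in [1] are a large $U_\infty$ and a low viral peak. We keep the first as the objective and impose the second as a constraint.

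**Definition 4.1 (Control problem).** Fix a cap $\bar V\in(0,\infty]$, with scaled value $\bar v$. A schedule is *admissible* if $V(t)\le\bar V$ for all $t\ge0$. Let $G(N,M)$ be the infimum of $\Delta$ over admissible schedules of length $N$ with $\sum_ku_k\le M$. Let $G(\infty,M)=\inf_NG(N,M)$.

### 4.1. Upper bound for $U_\infty$

**Property 4.2.** For every schedule of length $N$ and every $u\in[0,u_{\max}]$,
$$\Delta^2\ge C^{-1}\exp\Big(-\sum_{k<N}\omega_u(u_k)+\alpha\sum_{k<N}(u_k-u)^2\Big).\tag{4.1}$$
Moreover, even if $I(0)=0$,
$$\varphi(s_\infty)\ge\big(\varphi(s(0))+i(0)\big)\exp\Big(-\kappa\sum_ku_k\Big).\tag{4.2}$$

*Proof.* For (4.1), apply Lemma 3.4 with $\zeta(0)=\min\{i(0),v(0)\}\,r(u)$, and then Lemma 3.2(2) and Property 2.1(4). For (4.2), take $\zeta(0)=(J(0)-v(0))\,r(0)$ and use Lemma 3.2(1) with $\ln a\ge-d$. ∎

An SIR precursor of (4.2), which bounds the prevalence before herd immunity is reached, appears in [7, proof of Proposition 3].

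### 4.2. Single interval treatments

In this subsection there is no cap. Let $\sigma(u)$ be the value of $s_\infty$ when the dose $u$ is given forever. We call $u$ a *Goldilocks dose* if $\sigma(u)=1$. Let $\Delta_N(u)$ be the gap when the dose $u$ is given at the first $N$ dosing times only.

**Theorem 4.3 (Fixed-dose scenarios).** The function $\sigma$ is continuous. Uniformly in $u\in[0,u_{\max}]$ and $N\ge1$,
$$\Delta_N(u)\asymp|\sigma(u)-1|+e^{-N\Lambda(u)/2}.\tag{4.3}$$
For each $u$, $\varphi(1-\Delta_N(u))\to\varphi(\sigma(u))$ as $N\to\infty$.

*Proof.* Under permanent dosing, $as\ge\sigma(u)a_u$ and $z\to0$. Lemma 3.1 therefore forces $\Lambda(u,\sigma(u))>0$. Choose $\sigma_1>\sigma(u)$ with $\Lambda(u,\sigma_1)>0$, and then $n$ with $s(nT)<\sigma_1$. Both inequalities persist for nearby doses. Since $\int|a-a_u|\le C$, Lemma 3.1 and compactness give $|z(t)|\le Ce^{-\mu t}$, with $\mu>0$ independent of $u$.

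It follows that $\sigma$ is continuous and $\int(s-\sigma(u))\le C$. Lemma 3.1, used in both directions, now gives $|z(t)|\asymp e^{-\Lambda(u,\sigma(u))t/T}$. In particular, $\Lambda(u,\sigma(u))\ge\mu T$ and $0\le s(NT)-\sigma(u)\le C|z(NT)|$. By Property 2.1(4),
$$\Delta_N(u)^2\asymp(\sigma(u)-1)^2+e^{-N\Lambda(u,\sigma(u))}.$$

It remains to replace $\Lambda(u,\sigma(u))$ by $\Lambda(u)$. If $N|\sigma(u)-1|\le1$, the two exponentials are comparable, because $\Lambda$ is Lipschitz. Otherwise $(\sigma(u)-1)^2\ge N^{-2}$ dominates both, up to a constant, as long as $u$ stays away from $0$. For $u$ near $0$, $|\sigma(u)-1|$ is bounded below, since $\sigma(0)<1$. This proves (4.3).

For the treatment stopped at $NT$, we have $0\le J(NT)-\varphi(s_\infty)\le C\int_0^\infty e^{-\delta_Dt}v(NT+t)\,dt$. The right-hand side tends to $0$ by dominated convergence, and $J(NT)\to\varphi(\sigma(u))$. ∎

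The quasi optimal, soft and strong scenarios of [1] correspond to $\sigma(u)=1$, $\sigma(u)<1$ and $\sigma(u)>1$. The second term in (4.3) is the price of a short treatment. We neither prove nor use that $\sigma$ is monotone under pulsed dosing, so there may be several Goldilocks doses.

**Corollary 4.4.** Suppose that $\sigma(u_{\max})>1$. Then there are a smallest and a largest Goldilocks dose, $0<u^-\le u^+<u_{\max}$. The best fixed-dose gap is $\exp(-\frac N2(\Lambda(u^+)+o(1)))$ with at most $N$ doses. It is $\exp(-\frac M2(\Lambda(u^-)/u^-+o(1)))$ with total amount at most $M$.

*Proof.* The doses $u^\pm$ exist by continuity, and they achieve these values by (4.3). Conversely, if the gap tends to $0$, then (4.3) shows that the dose approaches the set $\{\sigma=1\}$. Now use that $\Lambda(u)$ increases and $\Lambda(u)/u$ decreases. ∎

### 4.3. The best trade-off between time and drug

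**Assumption 4.5.** Some admissible schedule, not necessarily finite, has $U_\infty>U^*$.

Without a cap, this holds whenever $\sigma(u_{\max})>1$. The assumption is necessary up to the case of equality. Indeed, if admissible finite schedules have gaps tending to $0$, then any dose-by-dose limit of them is admissible and has $U_\infty\ge U^*$.

**Theorem 4.6 (Time–drug law).** Under Assumption 4.5 there is $M_0$ such that the following hold.

1. Uniformly for $N\ge1$ and $M_0\le M\le Nu_{\max}$,
$$G(N,M)\asymp\exp\Big(-\frac N2\,\Lambda\Big(\frac MN\Big)\Big).$$
Also, $G(\infty,M)\asymp e^{-\kappa M/2}$ for $M\ge M_0$.
2. In the same range, let a schedule have length $N$, total amount at most $M$, and gap at most $K\,G(N,M)$, where $K\ge1$. Then $\sum_{k<N}(u_k-M/N)^2\le C(1+\ln K)$.
3. The limits
$$\lim_{N\to\infty}e^{N\Lambda(u)/2}G(N,Nu)\quad(0<u\le u_{\max}),\qquad \lim_{M\to\infty}e^{\kappa M/2}G(\infty,M)$$
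exist, and are positive and finite.

*Proof.* The proof has three parts.

***Items 1 and 2.*** Take $u=M/N$ in (4.1). Since $\sum_{k<N}\omega_u(u_k)\le N\Lambda(u)$, this gives the lower bound on $G(N,M)$. It also gives item 2, once the upper bound is proved.

For the upper bound, let $L=\lceil3/\Lambda(u_{\max})\rceil$. For $u\in[0,u_{\max}]$ define the taper
$$w_k(u)=u+(u_{\max}-u)\frac{L}{k+L},\qquad k\ge0.\tag{4.4}$$
Lemma A.1, in Appendix 1, provides an integer $n_*$ with the following property. For each $u$ there are $n_*$ initial doses which, followed by $w_0(u),\dots,w_{n-1}(u)$ for any $n\ge0$, form an admissible schedule with
$$\Delta^2\le C\exp\Big(-\sum_{k<n}\Lambda(w_k(u))\Big).$$

Put $M_0=n_*u_{\max}$ and $S_n(u)=\sum_{k<n}w_k(u)$. We choose $u$ and $n$ as follows.

- If $S_{N-n_*}(0)\le M-M_0$, take $n=N-n_*$ and choose $u$ with $S_n(u)=M-M_0$. This is possible because $S_n(u_{\max})=nu_{\max}\ge M-M_0$.
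- Otherwise, take $u=0$ and the largest $n$ with $S_n(0)\le M-M_0$.

In both cases the schedule has length $N$ and total amount at most $M$. Also, $S_n(u)=M+O(1)$, and either $n=N-n_*$ or $u=0$. Since $\sum_k(w_k(u)-u)^2\le C$, Taylor's formula and concavity give
$$
\sum_{k<n}\Lambda(w_k(u))\ge n\Lambda(u)+\Lambda'(u)(S_n(u)-nu)-C\ge N\omega_u(M/N)-C\ge N\Lambda(M/N)-C .
$$
This proves the upper bound. The estimate for $G(\infty,M)$ follows by letting $N\to\infty$.

***Item 3: a limit schedule.*** Put $\Phi=\varphi(1-G)$, so that $\Phi\sim G^2/2$ as $G\to0$. We treat both limits together, the second being the case $u=0$. Let $\ell\in(0,\infty)$ be the lower limit of $e^{N\Lambda(u)}\Phi(N,Nu)$ if $u>0$, and of $e^{\kappa M}\Phi(\infty,M)$ if $u=0$. We must show that the upper limit is at most $\ell$.

Let $\omega=\omega_u$ if $u<u_{\max}$, and $\omega\equiv\Lambda(u_{\max})$ if $u=u_{\max}$. In both cases $\omega\ge\omega_u$ on $[0,u_{\max}]$. For a finite block of doses $\mathbf w=(w_0,\dots,w_{m-1})$, solve $\dot\zeta=A(a)\zeta$ with $\zeta(0)=r(u)$, $d(0^-)=d_u(0^-)$, the doses $\mathbf w$, and no further doses. Define
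$$R(\mathbf w)=\lim_{t\to\infty}|\zeta(t)|,\qquad B=\inf_{\mathbf w}e^{\sum_{k<m}\omega(w_k)}R(\mathbf w).$$
Since $|\zeta|^{\boldsymbol\cdot}\ge-c\,d|\zeta|$, Lemma 3.2(2) gives $B>0$. For $u=0$, Lemma 3.2(1) and the empty block give $B=1$.

Choose admissible schedules $\mathbf u^j$, of lengths $N_j\to\infty$, that realize the lower limit $\ell$. Put $\Theta_j=N_j\Lambda(u)$ if $u>0$, and $\Theta_j=\kappa M_j$ if $u=0$, where $M_j$ is the budget. Then
$$\sum_{k<N_j}\omega(u_k^j)\le\Theta_j,\qquad e^{\Theta_j}\varphi(s^j_\infty)\to\ell .$$
By (4.1), $\sum_{k<N_j}(u^j_k-u)^2$ is bounded. A subsequence therefore converges dose by dose to an admissible schedule $\mathbf u$ with $\sum_k(u_k-u)^2<\infty$ and $s\ge1$. Write $\Omega_n=\sum_{k<n}\omega(u_k)$.

Apply Lemma 3.4 to $\mathbf u^j$ at time $nT$, with $\zeta=Jz/|z|$, and then Lemma 3.1. This gives
$$\varphi(s^j_\infty)\ge e^{-\varepsilon_n^j}J^j(nT)\,R(u^j_n,\dots,u^j_{N_j-1}).$$
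Here $\varepsilon_n^j$ is the value, for $\mathbf u^j$, of the bounded quantity
$$\varepsilon_n=\max_{l=1,2}\Big|\ln\frac{z_l(nT)}{|z(nT)|\,r_l(u)}\Big|+C\,|d(nT^-)-d_u(0^-)| .$$
Multiply by $e^{\Theta_j}$, use the definition of $B$, and let $j\to\infty$. Along $\mathbf u$ we obtain
$$\ell\ge e^{-\varepsilon_n}B\,e^{\Omega_n}J(nT).$$

If $u>0$, then $\Omega_n=n\Lambda(u)+o(n)$, so $J\to0$. If $u=0$, then $d\to0$ and $s\ge1$. In both cases $s_\infty=1$. The transition matrices of $z$ over successive periods thus converge to a positive matrix with Perron vector $r(u)$. Hence $\varepsilon_n\to0$, and
$$J(nT)\le(1+o(1))\frac{\ell}{B}\,e^{-\Omega_n}.\tag{4.5}$$

***Item 3: recovery of the value $\ell$.*** First let $u=0$ and put $M_n=\sum_{k<n}u_k$. Since $J\to0$ and $\dot J\ge-c\,dJ$, we have $M_n\to\infty$. Given a large $M$, stop $\mathbf u$ after $n$ doses, where $M_n\le M<M_{n+1}$. The result is admissible, because afterwards $v\le J(nT)\to0$. As $M-M_n\le u_n\to0$, (4.5) gives $\Phi(\infty,M)\le(\ell+o(1))e^{-\kappa M}$.

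Now let $u>0$, and fix a block $\mathbf w$ of length $m$. Given a large $N$, put $n=\lfloor2N/3\rfloor$ and $n'=N-n-m$. Give the first $n$ doses of $\mathbf u$, then $n'$ doses equal to $u'$, and then $\mathbf w$. If $u=u_{\max}$, take $u'=u$. Otherwise choose $u'$ so that the total amount is $Nu$. Square summability gives $u'-u=o(N^{-1/2})$, so $u'\in[0,u_{\max}]$ and $n'\Lambda(u')=n'\omega(u')+o(1)$. The values of $\omega$ at all $N$ doses add up to $N\Lambda(u)$. The schedule is admissible, again because $J(nT)\to0$.

By (4.5), both $|z(nT)|$ and $s(nT)-1$ are at most $e^{-2N\Lambda(u)/3+o(N)}$. Put $t_1=(N-m)T$. Then $\int_{nT}^{t_1}(as-a_{u'})_+\to0$, and Lemma 3.1 gives $|z|\le C|z(nT)|$ on $[nT,t_1]$ and
$$z(t_1)\le(1+o(1))\,Y\,r(u),\qquad Y:=\frac{\ell}{B}\exp\Big(-N\Lambda(u)+\sum_{k<m}\omega(w_k)\Big).$$
It also follows that $\varphi(s(t_1))\le e^{-4N\Lambda(u)/3+o(N)}=o(Y)$.

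For fixed $t$, the variable $s$ changes by $O(Y)$ on $[t_1,t_1+t]$, and $d(t_1^-)\to d_u(0^-)$. Lemma 3.1 then yields
$$\varphi(s_\infty)\le J(t_1+t)\le Y\big(|\zeta(t)|+o(1)\big),$$
where $\zeta$ is the solution that defines $R(\mathbf w)$. Letting $N\to\infty$ and then $t\to\infty$, we get
$$\limsup_N e^{N\Lambda(u)}\Phi(N,Nu)\le\frac\ell B\,e^{\sum_{k<m}\omega(w_k)}R(\mathbf w).$$
The infimum of the right-hand side over $\mathbf w$ is $\ell$. ∎

**Remark 4.7.** A gap $\epsilon$ requires $2\ln(1/\epsilon)/\Lambda(u_{\max})+O(1)$ doses if the amount is free. It requires an amount $(2/\kappa)\ln(1/\epsilon)+O(1)$ if the time is free. Under Assumption 4.5 the cap affects only the $O(1)$ terms, which makes precise the independence of the two objectives discussed in [1].

In the setting of Corollary 4.4, a Goldilocks treatment is optimal up to a constant factor for its own pair $(N,M)$. However, $\Lambda(u^+)<\Lambda(u_{\max})$ and $\Lambda(u^-)/u^-<\kappa$. So fixed doses lose an exponential factor both for a given time and for a given amount.

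### 4.4. The optimal taper

**Definition 4.8.** For an admissible schedule $\mathbf u$, let $\mathbf u^{[n]}$ be $\mathbf u$ stopped after $n$ doses, and let $M_n=\sum_{k<n}u_k$. We call $\mathbf u$ *asymptotically drug-optimal* if $M_n\to\infty$ and $\Delta(\mathbf u^{[n]})\sim G(\infty,M_n)$.

**Theorem 4.9 (Harmonic taper).** Let Assumption 4.5 hold.

1. Asymptotically drug-optimal schedules exist. They include every dose-by-dose limit of admissible finite schedules with total amounts at most $M^j\to\infty$ and gaps $(1+o(1))G(\infty,M^j)$.
2. Every asymptotically drug-optimal schedule satisfies
$$\lim_{k\to\infty}k\,u_k=\frac3\kappa=3\,\delta_D\,EC_{50}\Big(\frac1\delta+\frac1c\Big).$$

*Proof.* Item 1 follows from (4.5) with $u=0$, since $\ell$ is now known to be a limit. Item 2 is proved in Appendix 2. ∎

## 5. Numerical example

Patient 'A' of [1] has $\delta=0.61$, $c=2.4$ and $\delta_D=2$ (per day), $EC_{50}=75$ mg, and $U/U^*\approx7.4$ at infection. Thus $\kappa\approx3.24\times10^{-3}$ mg$^{-1}$. Under Assumption 4.5, halving the optimal gap asymptotically costs about $428$ mg, and the optimal doses behave like $925/k$ mg.

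As an illustration only, we use the constant-efficacy approximation of [1], with a negligible initial infection. The Goldilocks level is then $d\approx2.19$, with $\eta\approx0.687$. Its decay rate $\lambda$ is the smaller root of $\lambda(\rho-\lambda)=c\delta\eta$, so $\lambda\approx0.383$ per day and $\lambda/(\gamma d)\approx0.36$. For the same small gap, the Goldilocks treatment would use about $2.8$ times the optimal amount.

These doses are much larger than those simulated in [1]. With the constants printed there, (4.2) shows that $27$ doses of $10.5$ mg give $\varphi(s_\infty)\ge1.73$, and so $U_\infty<0.07\,U^*$. The value $U_\infty\approx U^*$ reported for that treatment presumably uses a different scale for $D/EC_{50}$. The theorems above hold for every such scale.

## 6. Conclusions and future works

The qualitative classification of [1] has been replaced by matching estimates for the impulsive model.

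1. Without a cap, the gap of a fixed-dose treatment is the sum of a dose error and a duration error, up to constant factors.
2. Under Assumption 4.5, the single concave function $\Lambda$ governs the trade-off between time, drug and final size.
3. Under the same assumption, using the least drug requires doses that decay like $3/(\kappa k)$.

We have not identified the exact optimizer for given finite $N$ and $M$, and the prefactors are not explicit. The case of equality in Assumption 4.5 remains open. The taper law concerns the deterministic model at low viral loads, where immunity and random extinction may matter. Including these effects is a natural next step.

## Appendix 1: Landing on the critical equilibrium

**Lemma A.1.** Under Assumption 4.5 there are $n_*$ and $C$ with the following property. For each $u\in[0,u_{\max}]$ there are $n_*$ doses which, followed by the first $n$ doses of (4.4), form an admissible schedule with
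$$\Delta^2\le CQ_n,\qquad Q_n:=\exp\Big(-\sum_{k<n}\Lambda(w_k(u))\Big),$$
for every $n\ge0$.

*Proof.* ***Braking.*** Let $\mathbf u^\circ$ be admissible with $s_\infty=\sigma^\circ>1$. Along it, $as\ge\sigma^\circ a_{u_{\max}}$ and $z\to0$, so $\Lambda(u_{\max},\sigma^\circ)>0$. Choose $\sigma_1>\sigma^\circ$ with $\mu:=\Lambda(u_{\max},\sigma_1)/T>0$. By Lemma 3.1 there is $K\ge1$ such that, for any schedule with $s(nT)\le\sigma_1$,
$$|z(t)|\le Ke^{-\mu(t-nT)}|z(nT)|\tag{A.1}$$
for as long as maximal doses are given from time $nT$. Under any doses, $|z|$ grows by at most the factor $\Gamma=e^{cs(0)T}$ in one period. Fix an integer $m\ge1$ and $\epsilon>0$ with
$$K\Gamma e^{-\mu mT}\le1,\qquad K^2\Gamma^2\epsilon\le\bar v,\qquad cs(0)K\epsilon/\mu\le(\sigma^\circ-1)/2 .$$

***A schedule that crosses $s=1$.*** Follow $\mathbf u^\circ$ until a time $n_0T$ at which $s\le\sigma_1$ and $|z|\le\epsilon$. Then repeat this rule: if $|z|\le\epsilon$, skip one dose; otherwise give $m$ maximal doses. Call the result $\mathbf u^\dagger$.

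By (A.1), $|z|\le\Gamma\epsilon$ at each decision time, and $|z|\le K\Gamma\epsilon$ for all $t\ge n_0T$. Since $z\to0$, the schedule $\mathbf u^\dagger$ is finite. Hence $s(n_1T)<1$ for some $n_1>n_0$.

For $\tau\in[n_0,n_1]$ define
$$u_k^\tau=u_{\max}+\min\{1,(\tau-k)_+\}\,(u_k^\dagger-u_{\max}).$$
These schedules depend continuously on $\tau$. By (A.1), they satisfy $|z|\le K^2\Gamma^2\epsilon\le\bar v$ after $n_0T$. Moreover $y_*:=\sup_\tau|z(n_*T)|$ tends to $0$ as $n_*\to\infty$. For $\tau=n_0$ we have $s\ge(1+\sigma^\circ)/2$ at all times. For $\tau=n_1$ we have $s(n_1T)<1$.

***Shooting.*** Concavity gives $\Lambda(w_k(u))\ge\frac L{k+L}\Lambda(u_{\max})\ge\frac3{k+L}$. Therefore, for $k\ge n$,
$$Q_k\le\Big(\frac{n+L}{k+L}\Big)^3Q_n,\qquad \sum_{k\ge n}Q_k\le2(n+L)Q_n\le\frac{C}{(n+1)^2}.\tag{A.2}$$

Use $\mathbf u^\tau$ until $n_*T$, where $n_*>n_1$, and then the endless taper (4.4). On the $k$-th period of the taper, $k\ge0$, temporarily replace the product $as$ in both equations of (2.2) by
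$$b=a\min\{s,\,1+(k+1)^{-2}\}.$$
Property 2.1(1) holds for this system with the same proof. We have $\int(b-a)_+\le C$, and the taper is monotone. Lemma 3.3 and (A.2) give, on that period,
$$|z|\le Cy_*Q_k,\qquad 0\le s-s_\infty\le Cy_*(k+L)Q_k\le C'y_*(k+1)^{-2}.\tag{A.3}$$
The constants do not depend on $\tau$, $u$ or $n_*$. Fix $n_*$ so large that
$$C'y_*<\min\{1,(\sigma^\circ-1)/2\},\qquad y_*+(C'y_*)^2\le\bar v .$$

By (A.3), $s_\infty$ is continuous in $\tau$. It is larger than $1$ at $\tau=n_0$ and smaller than $1$ at $\tau=n_1$. Choose $\tau$ with $s_\infty=1$. Then (A.3) shows that the minimum defining $b$ always equals $s$, so we have a solution of the true system.

Since $J(n_*T)\le\bar v$ and $J$ is nonincreasing, the cap holds whenever the taper is stopped. Finally,
$$J((n_*+n)T)\le CQ_n+C(n+L)^2Q_n^2\le CQ_n,$$
and Property 2.1(4) concludes the proof. ∎

## Appendix 2: Proof of the taper law

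Let $\mathbf u$ be asymptotically drug-optimal. Constants may now depend on $\mathbf u$. Put $x=s-1$, $y=|z|$, $\pi=v/y$ and $b=as$. Then
$$\dot x=-cb\pi y,\qquad \dot y=c(b-1)\pi y,\qquad \dot\pi=\delta-\rho\pi-c(b-1)\pi^2 .\tag{A.4}$$

***Step 1: preliminary asymptotics.*** By Theorem 4.6, $\Phi(\infty,M)\sim\ell e^{-\kappa M}$. Applying (4.1) with $u=0$ to $\mathbf u^{[n]}$ gives $\sum u_k^2<\infty$, so $d\to0$. Also $s(nT)\ge1-\Delta(\mathbf u^{[n]})\to1$. Hence $s_\infty=1$, $x>0$, $b\to1$ and $c\pi\to\gamma$. By Property 2.1(4),
$$J(nT)\sim\ell e^{-\kappa M_n}.\tag{A.5}$$
Lemma 3.2(1) gives $y(nT)\ge C^{-1}\exp(-\kappa M_n+\gamma\int_0^{nT}\ln s)$. Together with (A.5), this shows that $\int_0^\infty x<\infty$. Define
$$P(t)=tx(t)+\int_t^\infty x=\int_t^\infty\tau|\dot x(\tau)|\,d\tau,\qquad P_k=P(kT),\quad x_k=x(kT).$$

Call a positive function *slow* if its logarithmic derivative is bounded and tends to $0$. A slow function $g$ satisfies $g(\tau)\le C_\nu e^{\nu|t-\tau|}g(t)$ for every $\nu>0$. So its exponentially weighted averages around $t$ are $O(g(t))$, and $e^{-\nu t}=o(g(t))$.

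By (A.4), $y$ is slow and $|\dot x|\sim\gamma y$. Thus $y=o(x)$ and $x$ is slow. Since $\dot P=t\dot x$ and $tx\le P$, the function $P$ is slow too. Moreover $P\to0$ and $x=o(P)$. Finally,
$$\liminf_n x_n^2/y(nT)=0.\tag{A.6}$$
Otherwise $1/x$ would eventually have a bounded derivative, contradicting $\int x<\infty$.

***Step 2: variations that keep $s_\infty=1$.*** Let $t_0=n_0T$ be large. We require $J(t_0)\le\bar v$, $u_k<u_{\max}$ for $k\ge n_0$, and
$$\tilde\rho:=\rho+2c(b-1)\pi\ge\rho/2\quad\text{on }[t_0,\infty).$$
Let $\mathcal B$ be the space of continuous, bounded and integrable functions on $[t_0,\infty)$, with norm $\|\cdot\|_\infty+\|\cdot\|_1$.

Change two doses with indices at least $n_0$ by small amounts $\epsilon_1,\epsilon_2$, and let $\tilde a$ be the new value of $a$. For small $\xi\in\mathcal B$, put $\tilde b=\tilde a(s+\xi)$. Solve the last two equations of (A.4) with coefficient $\tilde b$ and unchanged data at $t_0$, obtaining $\tilde y$ and $\tilde\pi$.

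Since $\tilde\rho\ge\rho/2$, the implicit function theorem shows that $\tilde\pi-\pi\in L^1\cap L^\infty$ is a $C^1$ function of $\tilde b-b\in L^1\cap L^\infty$. The same then holds for $\ln(\tilde y/y)$, in the space of bounded functions with a limit at infinity. Their derivatives $\hat\pi,\hat Y$ in a direction $\hat b$ vanish at $t_0$ and solve
$$\dot{\hat\pi}=-\tilde\rho\hat\pi-c\pi^2\hat b,\qquad \dot{\hat Y}=c\pi\hat b+c(b-1)\hat\pi.\tag{A.7}$$

Consider the equation
$$\xi(t)=\int_t^\infty c(\tilde b\tilde\pi\tilde y-b\pi y)\,d\tau.\tag{A.8}$$
Its right-hand side is a $C^1$ map into $\mathcal B$, because $\int\tau y\,d\tau<\infty$. Its derivative in the direction $\hat b$ is
$$\mathcal L\hat b(t)=\int_t^\infty|\dot x|\,S\,d\tau,\qquad S=\frac{\hat b}b+\frac{\hat\pi}\pi+\hat Y .$$
By (A.7), with $C$ independent of $t_0$,
$$|S(\tau)|\le C\Big(\|\hat b\|_\infty+\int_{t_0}^\tau|\hat b|\Big).\tag{A.9}$$
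So $\xi\mapsto\mathcal L(a\xi)$ has norm at most $C(x(t_0)+P(t_0))$, both on $\mathcal B$ and for the supremum norm. Fix $t_0$ so that both norms are at most $1/3$. Then (A.8) has a solution $\xi$ that is $C^1$ in $(\epsilon_1,\epsilon_2)$, and $|\xi|\le Cx$. Define
$$\mathcal E=\kappa(\epsilon_1+\epsilon_2)+\lim_{t\to\infty}\ln(\tilde y/y).$$

Suppose that $\xi(t_0)=0$ and that the new doses lie in $[0,u_{\max}]$. Then $(s+\xi,\tilde y,\tilde\pi)$ is the true trajectory of the new schedule. Its truncations after $t_0$ are admissible, since $J(t_0)\le\bar v$. Therefore $\tilde J(nT)\ge\Phi(\infty,M_n+\epsilon_1+\epsilon_2)$ for large $n$. Along a subsequence realizing (A.6), $\tilde J/J\to\lim\tilde y/y$. Comparing with (A.5), we get
$$\mathcal E\ge0\quad\text{for all such variations.}\tag{A.10}$$

***Step 3: the first-order condition.*** Let $\xi_k$ be the derivative of $\xi$ with respect to $u_k$ at the unperturbed schedule. The corresponding direction is $\hat b=-sa^2g_k+a\xi_k$. Hence
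$$\xi_k=\xi_k^0+\mathcal L(a\xi_k),\qquad \xi_k^0:=\mathcal L(-sa^2g_k).$$
Put $\nu=\frac12\min\{\delta_D,\rho/2\}$. All limits below are for $k\to\infty$. In the direction $-sa^2g_k$, (A.7) shows that $S=0$ before $kT$, and that $S=-\kappa+o(1)+O(e^{-\nu(\tau-kT)})$ afterwards. Since $y=o(x)$, we have, uniformly in $t\ge t_0$,
$$\xi_k^0(t)=-(\kappa+o(1))\,x(\max\{t,kT\}).$$
In particular, $\int\xi_k^0\sim-\kappa P_k$.

The bound $1/3$ now gives $\|\xi_k\|_\infty=O(x_k)$ and $\|\xi_k\|_1=O(P_k)$. It also gives $\|\xi_k-\xi_k^0\|_\infty\le\frac12\|\xi_k^0\|_\infty$, so $\xi_k(t_0)\neq0$ for large $k$. By (A.9) and dominated convergence,
$$\|\xi_k-\xi_k^0\|_1\le C\int_{t_0}^\infty\tau|\dot x|\min\{(1+\tau)x_k,\,P_k\}\,d\tau=o(P_k).$$

Solving (A.7) gives $\hat Y(\infty)=\int F\hat b$, where
$$F(t)=c\pi(t)-c\pi(t)^2\int_t^\infty c(b(\tau)-1)\,e^{-\int_t^\tau\tilde\rho}\,d\tau .$$
The function $Fa$ is bounded and tends to $\gamma$. The estimates on $\xi_k$ therefore give
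$$\int Fa\,\xi_k=-(\gamma\kappa+o(1))P_k.\tag{A.11}$$

Next, (A.4) gives
$$c\pi(t)=\gamma-\int_0^te^{-\rho(t-\tau)}(c\pi)^2(b-1)\,d\tau+O(e^{-\rho t}).$$
Also $b-1=-(1+o(1))d+O(x)$ and $sa^2=1-(2+o(1))d+O(x)$. Substituting these into $F$ yields, as $t\to\infty$,
$$Fsa^2=\gamma-\mathcal Kd+o\big(d+e^{-\rho|\cdot|/2}*d\big)+O(x),\qquad \mathcal Kd:=2\gamma d-\gamma^2e^{-\rho|\cdot|}*d .$$
Here $d$ is extended by $0$ to negative times. Put
$$H_{k-l}=\int_{\mathbb R}g_k\,\mathcal Kg_l,\qquad \bar u_k=\sum_le^{-\nu T|k-l|}u_l .$$
Since $\gamma\int g_k=\kappa$, this expansion and (A.11) give
$$\partial_k\mathcal E=(H\mathbf u)_k-\gamma\kappa P_k+o(P_k+\bar u_k).$$

Infinitely many doses are positive. So we can fix $k_0\ge n_0$ with $u_{k_0}>0$ and $\xi_{k_0}(t_0)\ne0$. By the implicit function theorem, a small change of $u_k$ can be compensated by a change of $u_{k_0}$ so that $\xi(t_0)=0$. Since $\xi_k(t_0)=O(x_k)$, (A.10) implies $\partial_k\mathcal E\ge-Cx_k$, and $|\partial_k\mathcal E|\le Cx_k$ if $u_k>0$. Thus there are $\varepsilon_k\to0$ such that, for large $k$,
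$$
\begin{aligned}
(H\mathbf u)_k-\gamma\kappa P_k&\ge-\varepsilon_k(P_k+\bar u_k),\\
|(H\mathbf u)_k-\gamma\kappa P_k|&\le\varepsilon_k(P_k+\bar u_k)\quad\text{if }u_k>0 .
\end{aligned}\tag{A.12}
$$

***Step 4: the doses are asymptotically proportional to $P_k$.*** The Toeplitz matrix $H$ is symmetric, and its entries decay exponentially. Since $\gamma\le\rho/4$, we have $\mathcal K\ge2\gamma-2\gamma^2/\rho\ge3\gamma/2$ on $L^2(\mathbb R)$. The argument for (3.1) gives $\|\sum_le_lg_l\|_2^2\ge C^{-1}\|e\|^2$ for $e\in\ell^2(\mathbb Z)$. So $H\ge\alpha_1$ on $\ell^2(\mathbb Z)$ for some $\alpha_1>0$. In particular, $h:=\sum_jH_j>0$.

Put $e_k=u_k-\gamma\kappa P_k/h$ for $k\ge0$, and $e_k=P_k=0$ for $k<0$. As $P$ is slow, $(HP)_k\sim hP_k$. If $u_k=0$, then $e_k<0$. In both cases of (A.12) we thus obtain
$$e_k(He)_k\le\varepsilon_k'\,|e_k|\Big(P_k+\sum_le^{-\nu T|k-l|}|e_l|\Big),\qquad\varepsilon_k'\to0.\tag{A.13}$$

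Fix $\nu'\in(0,\nu T)$ with $\sum_j|H_j|(e^{\nu'|j|}-1)\le\alpha_1/2$. For given $n$, put $m_k=e^{-\nu'|k-n|}$. Then
$$\sum_km_k^2\,e_k(He)_k\ge\frac{\alpha_1}2\|me\|^2,\qquad \|mP\|\le CP_n .$$
Let $\varepsilon>0$. Use (A.13) for the large indices at which $\varepsilon'_k\le\varepsilon$, and the boundedness of $e$ for the finitely many other $k\ge0$. Young's convolution inequality gives
$$\frac{\alpha_1}2\|me\|^2\le C\varepsilon\,\|me\|\,(P_n+\|me\|)+C_\varepsilon e^{-2\nu'n}.$$
Since $\varepsilon$ is arbitrary and $e^{-\nu'n}=o(P_n)$, we conclude that $|e_n|\le\|me\|=o(P_n)$. That is,
$$u_k\sim\gamma\kappa P_k/h.\tag{A.14}$$

***Step 5: the constant $3$.*** Put $\lambda=\gamma\kappa^2/(hT)$ and $W=\lambda P$, so that $W(kT)\sim\kappa u_k/T$. By (A.14) and slowness, the integral of $\gamma d$ over the $k$-th period is asymptotic to $\kappa u_k$. Since $x_k=o(u_k)$, (A.4) gives
$$\ln y(kT)-\ln y((k+1)T)\sim\kappa u_k .$$
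Let $\ln\bar y$ be the linear interpolation of the values $\ln y(kT)$. Then
$$-\dot{\bar y}/\bar y\sim W,\qquad -\dot x\sim\gamma\bar y,\qquad -\dot P\sim\gamma t\bar y .$$
Consequently $(\gamma t\bar y)^{\boldsymbol\cdot}=-(1+o(1))\dot x+(1+o(1))\lambda P\dot P$, and $t\bar y\to0$. Integrating from $t$ to $\infty$ gives $-\dot P+x\sim\lambda P^2/2$. From $\dot P=t\dot x$ we also have $x=P/t-\int_t^\infty P\tau^{-2}d\tau$. In terms of $Z=1/W$, these two relations become
$$(tZ)^{\boldsymbol\cdot}=\Big(\frac12+o(1)\Big)t+tZ^2\int_t^\infty\frac{d\tau}{\tau^2Z(\tau)}.\tag{A.15}$$

Since $Z$ increases, the last term lies between $0$ and $Z$. Hence $(tZ)^{\boldsymbol\cdot}\ge(\frac12+o(1))t$ and $\dot Z\le\frac12+o(1)$. The lower and upper limits $m_-$ and $m_+$ of $Z/t$ therefore satisfy $\frac14\le m_-\le m_+\le\frac12$. Inserting them into (A.15) and integrating, we get
$$4m_-\ge1+\frac{m_-^2}{m_+},\qquad 4m_+\le1+\frac{m_+^2}{m_-}.$$
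If $m_+>m_-$, subtracting and dividing by $m_+-m_-$ gives $m_+/m_-+m_-/m_+\ge3$. This is impossible, because $m_+/m_-\le2$. So $m_-=m_+$, and the two inequalities force this value to be $1/3$. Thus $tW(t)\to3$, which means that $\kappa\,k\,u_k\to3$. ∎
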